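# Minimax network classification with few active nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider logistic classification of networks on $N$ labeled nodes, when the coefficient matrix has $s$ non-zero edges among $G$ active nodes. From $n$ networks, the classifier of Arroyo-Relión, Kessler, Levina and Taylor has squared error of order at most $G^2\log N/n$ under an irrepresentability condition. We give a polynomial-time estimator with squared error of order $s\log\{eG(G+\sqrt N)/s\}/n$. It needs neither irrepresentability nor knowledge of $G$ and $s$, and it allows correlated sub-Gaussian edge weights. Its rate is minimax for every $s$ once $G\ge\sqrt N$, and is then at most of order $G^2/n$. No tuning of the original penalty achieves this. Below $\sqrt N$, a quasi-polynomial version attains the minimax rate $(G^2+G\log N)/n$ for $G$ active nodes. Under a strong planted clique hypothesis, polynomial time does not suffice to remove the logarithm when $G\le N^{1/2-\delta}$. With a larger sample, a pruning step excludes all inactive nodes and preserves the rate.

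## 1. Introduction

Samples of networks on a common set of labeled nodes arise whenever connectivity is measured on several subjects, as in brain imaging. A basic task is to predict a class label from the network. A linear classifier on $N$ nodes has about $N^2/2$ coefficients, so some structure must be assumed.

Arroyo-Relión et al. (2019) assumed that the predictive edges lie among $G$ active nodes. They fitted logistic regression with a lasso penalty and a group lasso penalty on the rows of the coefficient matrix. Their Proposition 1 bounds the squared Frobenius error by a multiple of $N^2\log N/n$. Under irrepresentability the bound becomes $G^2\log N/n$, and with high probability no inactive node is selected. Knowing the active nodes would give $G^2/n$. We ask how much of the factor $\log N$ is needed.

One line of work sharpens the logarithm by counting the $s$ non-zero edges. Logistic Slope has rate $s\log(eN^2/s)/n$ (Abramovich and Grinshtein, 2019; Alquier et al., 2019). For linear regression with disjoint groups, Cai et al. (2022) and Li et al. (2023) studied the sparse group lasso. With rows as groups, the sharp rate of that theory is $\{s\log(eGN/s)+G\log(eN/G)\}/n$. These results do not use the fact that all rows have their non-zero entries in the same $G$ columns. When $s\asymp G^2$ and $G\le N^{1-\delta}$, both rates are still of order $G^2\log N/n$.

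A second line uses the submatrix structure directly. Ma and Wu (2015b) found the minimax rate $G^2+G\log(eN/G)$ in the Gaussian mean model. Baldin and Berthet (2018) obtained minimax rates in a matrix logistic model for link prediction. The optimal estimators in both papers are combinatorial, and the convex relaxation of Baldin and Berthet has rate $G^2\log N/n$. Likewise, the practical recovery guarantee of Foucart et al. (2019) for unstructured Gaussian measurements uses of order $G^2\log(eN/G)$ of them. Semidefinite programs can locate a submatrix with elevated mean (Chen and Xu, 2016) or a set of perturbed rows (Yan and Levin, 2025). Those results concern a directly observed matrix and require a minimum signal strength.

Our aim is an efficient estimator that exploits the submatrix structure for coefficients of arbitrary signs and relative sizes. The table lists $n$ times the squared error, up to constants.

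| | $G$ nodes, $s$ edges | $s\asymp G^2$ |
|---|---|---|
| Arroyo-Relión et al. | $G^2\log N$ | $G^2\log N$ |
| Slope | $s\log(eN^2/s)$ | $G^2\log(eN/G)$ |
| Sparse group lasso | $s\log(eGN/s)+G\log(eN/G)$ | $G^2\log(eN/G)$ |
| This paper, polynomial time | $s\log\{eG(G+\sqrt N)/s\}$ | $G^2\log(e+N/G^2)$ |
| Minimax | $s\log(eG^2/s)+G\log(eN/G)$ | $G^2+G\log N$ |

To our knowledge, no earlier polynomial-time estimator was shown to attain $G^2/n$ for $\sqrt N\le G\le N^{1-\delta}$, even in the Gaussian mean model.

Section 2 defines the penalty and Section 3 the algorithm. Section 4 states the main result, and Section 5 gives lower bounds. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. A framework based on fractional subgraphs

### 2.1. The classification problem

We identify a symmetric $N\times N$ matrix with zero diagonal with the vector of its entries above the diagonal. Inner products, entrywise norms and sums over edges $ij$ count each edge once. If $B_{(i)}$ is the $i$-th row of $B$, then $\sum_i\|B_{(i)}\|_2^2=2\|B\|_2^2$. A node is *active* if its row is non-zero. We write $\circ$ for the entrywise product and $1_F$ for the indicator of an edge set $F$.

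The data $(A^{(k)},Y_k)$, $k\le n$, are independent copies of a weighted network $A$ with a label $Y\in\{-1,1\}$. Put $X=(1,A)$ and $\theta=(b,B)$, so that $\langle X,\theta\rangle=b+\langle A,B\rangle$. Define
$$
\ell(\theta)=\frac1n\sum_{k=1}^n\log\{1+\exp(-Y_k\langle X_k,\theta\rangle)\},\qquad L(\theta)=\mathbb E\,\ell(\theta),\qquad \|\theta\|_P^2=\mathbb E\langle X,\theta\rangle^2 .
$$
We also write $\sigma(z)=1/(1+e^{-z})$ and $y_k=(1+Y_k)/2$.

For integers $2\le G\le N$ and $G/2\le s\le\binom G2$, let $\mathcal B(G,s)$ be the set of matrices with at most $G$ active nodes and at most $s$ non-zero edges. The class studied by Arroyo-Relión et al. (2019) is the case $s=\binom G2$. Put
$$
\psi_*(G,s)=s\log\frac{eG^2}{s}+G\log\frac{eN}{G}.
$$
This function increases in both arguments. For a non-empty edge set $F$ with $G_F$ endpoints, let $\psi_*(F)=\psi_*(G_F,|F|)$.

### 2.2. A convex cost for subgraphs

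A *fractional subgraph* is a vector $v\ge0$ of edge weights. To measure how concentrated it is on few nodes, define
$$
\Gamma(v)=\min\big\{\mathbf 1^TW\mathbf 1+\sqrt N\,\mathrm{Tr}(W):\ W\in\mathbb R^{N\times N},\ W\succeq0,\ W_{ij}\ge v_{ij}\text{ for }i<j\big\}.
$$
Fix an integer $h\ge2$, which sets the computational budget. Let $\mathcal F_h$ be the family of non-empty edge sets with at most $h$ endpoints, and let $U=\lceil\log(2N^2)\rceil$. The cost of $v$ is
$$
\Psi(v)=\min\Big\{\sum_{u=1}^U\big(u\|v^{(u)}\|_1+e^{-u}\Gamma(v^{(u)})\big)+\sum_{F\in\mathcal F_h}\pi_F\,\psi_*(F)\Big\},\tag{2.1}
$$
where the minimum is over $v^{(u)}\ge0$ and $\pi_F\ge0$ with $v\le\sum_uv^{(u)}+\sum_F\pi_F1_F$. The penalty is
$$
\Omega(B)=\inf_{v\ge0}\ \frac12\Big\{\sum_{ij}\frac{B_{ij}^2}{v_{ij}}+\Psi(v)\Big\},\tag{2.2}
$$
with $0/0=0$.

The function $\Psi$ is finite, convex and positively homogeneous, and $\Psi(v)\ge\|v\|_1$. Hence $\Omega$ is a norm and $\Omega(B)\ge\|B\|_1$. Taking $v=tw$ in (2.2) and optimizing over $t>0$ gives
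$$
\Omega(w\circ B)\le\sqrt{\Psi(w)}\,\|B\|_2\qquad\text{whenever }0\le w\le1.\tag{2.3}
$$

*Remark 1.* Norms of the form (2.2) were studied by Micchelli et al. (2013) and Obozinski and Bach (2012). With only the second sum in (2.1), $\Omega$ is a latent group lasso norm (Jacob et al., 2009). The first sum lets us threshold the noise before bounding its operator norm, an idea taken from covariance thresholding (Deshpande and Montanari, 2016).

## 3. The optimization algorithm

The usual analysis of penalized estimators relies on decomposability of the penalty, which we do not have for $\Omega$. We instead center the penalty at a current estimate and improve the center repeatedly.

**Algorithm 1 (fitting).** The inputs are $\lambda,\mu>0$. Start from $D=0$ and repeat the following steps $\lceil\log_2n\rceil$ times, solving each minimization to within $1/n$ in objective value.

1. Find $\theta=(b,B)$ minimizing $\ell(\theta)+\lambda\Omega(B-D)$.
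2. Find $w$ with $0\le w\le1$ minimizing $\sum_{ij}(1-w_{ij})B_{ij}^2+\mu^2\Psi(w)$, and set $D=w\circ B$.

The output $\hat\theta=(\hat b,\hat B)$ is the last solution of step 1.

Written jointly in all their variables, both steps are convex programs with $U$ semidefinite blocks and $|\mathcal F_h|\le N^h2^{h^2}$ variables $\pi_F$. The objective values at $(0,D)$ and at $w=0$ bound all variables except $b$. We may also restrict $|b|$ to be at most $\max_k|\langle A^{(k)},B\rangle|+\log(2n)$, at a cost of at most $1/(2n)$. The ellipsoid method therefore runs in time polynomial in the size of the data and in $|\mathcal F_h|$. This is polynomial for fixed $h$ and quasi-polynomial for $h\asymp\log N$.

*Remark 2.* Alternating a local fit with sparsification is familiar from multistage sparse recovery (Juditsky et al., 2023), and approximate projections were used by Hegde et al. (2015). Exact projection on $\mathcal B(G,s)$ contains the densest subgraph problem (see Foucart et al., 2019). Step 2 avoids that problem because $w$ is never rounded to a subgraph.

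To select nodes, we test each fitted row on a second, independent sample of size $n$. The test is a debiasing construction of the type introduced by Javanmard and Montanari (2014); see also van de Geer et al. (2014).

**Algorithm 2 (pruning).** The inputs are $\hat\theta$, a constant $c_3$ and a threshold $t>0$. Here $(X_k,y_k)$ denotes the second sample. Let $\hat H=n^{-1}\sum_k\sigma'(\langle X_k,\hat\theta\rangle)X_kX_k^T$.

1. For each node $i$, let $d_i$ be the unit vector equal to $\hat B_{(i)}/\|\hat B_{(i)}\|_2$ on the edges at $i$ and zero in all other coordinates.
2. Without using the new labels, find $m_i$ satisfying the convex constraints
$$
\|\hat Hm_i-d_i\|_\infty\le c_3\sqrt{\frac{\log N}n},\qquad \frac1n\sum_k\langle X_k,m_i\rangle^2\le c_3,\qquad \max_k|\langle X_k,m_i\rangle|\le c_3\sqrt{\log(nN)}.\tag{3.1}
$$
3. Compute $T_i=\langle d_i,\hat\theta\rangle+n^{-1}\sum_k\langle X_k,m_i\rangle\{y_k-\sigma(\langle X_k,\hat\theta\rangle)\}$. Set $T_i=0$ if $\hat B_{(i)}=0$ or (3.1) is infeasible.

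The outputs are $\hat{\mathcal G}=\{i:T_i>t\}$ and the matrix $\check B$ that equals $\hat B$ on $\hat{\mathcal G}\times\hat{\mathcal G}$ and is zero elsewhere.

## 4. Theory

Fix $K\ge1$ and an integer $r\ge0$, and let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm.

**Assumption 1** (Sub-Gaussian design). For every $\theta$, $\|\langle X,\theta\rangle\|_{\psi_2}\le K\|\theta\|_P$. All eigenvalues of $\mathrm{Cov}(A)$ are at least $K^{-2}$, and at most $r$ of them exceed $K^2$.

**Assumption 2** (Bounded signal). The risk $L$ has a minimizer $\theta^\star=(b^\star,B^\star)$, and $\|\theta^\star\|_P\le K$.

The $r$ exceptional eigenvalues may be arbitrarily large. For example, independent Gaussian node effects $A_{ij}=a_i+a_j+\xi_{ij}$ are covered with $r=N$. The logistic model needs to be correct only for node selection.

**Assumption 3** (Logistic model). $\mathbb P(Y=1\mid A)=\sigma(\langle X,\theta^\star\rangle)$, and $\mathbb EA_{ij}^2\le K^2$ for every edge.

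The rate of the estimator is
$$
\varphi_h(G,s)=\min\Big\{s\log\frac{eG(G+\sqrt N)}s,\quad G^2+G\log N+\frac{G^2\log N}h,\quad \frac{\log N}{\log G}\,s\log\frac{eG^2}s+\frac{s\log N}h\Big\}.\tag{4.1}
$$
When $h\ge G$, we include $\psi_*(G,s)$ as a fourth term in the minimum.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. There are positive constants $c_1,c_2,c_3,c_4,c,C$, depending only on $K$, such that the following holds for every $h\ge2$, with $\lambda=c_1/\sqrt n$ and $\mu=c_2/\sqrt n$.*

*(a) Fix $x\ge1$ and any $\bar\theta=(\bar b,\bar B)$ with $\bar B\in\mathcal B(G,s)$. Suppose that*
$$
\varepsilon^2:=\|\bar\theta-\theta^\star\|_P^2+\frac{\varphi_h(G,s)+r+x}{n}\le c .
$$
*Then, with probability at least $1-4e^{-x}$,*
$$
\|\hat B-B^\star\|_2^2+L(\hat\theta)-L(\theta^\star)\le C\varepsilon^2.\tag{4.2}
$$

*(b) Suppose Assumption 3 also holds, $B^\star\in\mathcal B(G,s)$ has active set $\mathcal G$, and $\varepsilon^2:=\{\varphi_h(G,s)+r\}/n\le c$. Let*
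$$
t\ge t_0:=c_4\Big\{\sqrt{\frac{\log N}{n}}+\varepsilon^2\sqrt{\log(nN)}\Big\}.
$$
*Then, with probability at least $1-C/N$,*
$$
\{i:\|B^\star_{(i)}\|_2>2t+C\varepsilon\}\subseteq\hat{\mathcal G}\subseteq\mathcal G,\qquad \|\check B-B^\star\|_2^2\le C(\varepsilon^2+Gt^2).\tag{4.3}
$$
*Moreover, $Gt_0^2\le C\varepsilon^2$ if $n\ge G\{\varphi_h(G,s)+r\}\log(nN)$.*

To read part (a), let $B^\star\in\mathcal B(G,s)$, and take $\bar\theta=\theta^\star$ and $r=0$. For $h=2$ and $s=\binom G2$, the first term of (4.1) gives
$$
\|\hat B-B^\star\|_2^2=O_P\Big(\frac{G^2\log(e+N/G^2)}n\Big)
$$
in polynomial time. For $G\ge\sqrt N$ this removes the logarithm from both the error and the sample size in the estimation bound of Arroyo-Relión et al. (2019). In the same range the first term is $O(\psi_*(G,s))$ for every $s$.

For smaller $G$, the other terms trade time for accuracy. With $h\asymp\log N$, the second is $O(\psi_*(G,\binom G2))$ for every $G$. The third is then $O(\psi_*(G,s)/\delta)$ for every $s$, provided $G\ge N^\delta$. The tuning of Algorithm 1 does not involve $G$, $s$ or $r$. The free choice of $\bar\theta$ covers coefficients that are only approximately sparse.

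The assumptions of the two results are not nested. We drop irrepresentability. On the other hand, Arroyo-Relión et al. allow general smooth losses and impose sub-Gaussianity only on individual entries of the score, while we use the logistic loss and a joint condition on the design.

Part (b) also needs an upper bound on $\varepsilon$ to set $t$. The sample size at which it preserves the rate exceeds the $G^2\log N$ stated in their result. We note, however, that the upper bound on $\lambda$ in their proof involves the square of a compatibility constant of order $G$, and amounts to $n\gtrsim G^4\log N$.

## 5. Lower bounds for Gaussian networks

Let $P_B$ be the model in which $Y$ is uniform on $\{-1,1\}$ and $A\mid Y\sim\mathcal N(YB/2,I)$. The log-odds equal $\langle A,B\rangle$, so $\theta^\star=(0,B)$, and $\mathrm{Cov}(A)=I+BB^T/4$ with $B$ viewed as a vector. For $B$ in
$$
\mathcal B_1(G,s)=\{B\in\mathcal B(G,s):\|B\|_2\le1\},
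$$
Assumptions 1–3 hold with $r=0$ and an absolute constant $K$.

The last of our three lower bounds is conditional. For it, algorithms may use real arithmetic and draw uniform and Gaussian variables.

**Hypothesis PC.** Let $\limsup\log m/\log N<1/2$, $q\le1/2$ and $q=N^{-o(1)}$. Consider testing an Erdős–Rényi graph with $N$ nodes and edge probability $q$ against the same graph with a clique planted on $m$ random nodes. For every sequence of randomized polynomial-time tests, the two error probabilities sum to at least $1-o(1)$.

This is stronger than the usual hypothesis with $q=1/2$. Hajek et al. (2015) assume it for every constant $q$. They also discuss its earlier use with $q=2^{-\log^{0.99}N}$, and a statistical query lower bound $N^{\Omega(\log N/\log(1/q))}$ for the bipartite problem.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds for each fixed $\delta\in(0,1)$.*

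*(a) If $n\ge\psi_*(G,s)$, every estimator $\tilde B$ satisfies*
$$
\sup_{B\in\mathcal B_1(G,s)}P_B\big\{\|\tilde B-B\|_2^2\ge c\,\psi_*(G,s)/n\big\}\ge c .
$$

*(b) Let $G\le N^{1-\delta}$ and $n\ge N^2$. There is $B\in\mathcal B_1(G,\binom G2)$ for which the following has $P_B$-probability tending to one as $N\to\infty$. For all $\gamma,\lambda_1,\lambda_2\ge0$, every minimizer $(\tilde b,\tilde B)$ of*
$$
\ell(b',B')+\frac\gamma2\|B'\|_2^2+\lambda_1\sum_i\|B'_{(i)}\|_2+\lambda_2\|B'\|_1\tag{5.1}
$$
*satisfies $\|\tilde B-B\|_2^2\ge c\,\delta\,G^2\log N/n$.*

*(c) Assume Hypothesis PC. Let $s\to\infty$, $s\le N^{1-\delta}$ and $s\log N\le n\le N^{O(1)}$, and let $\eta_N\to0$. No randomized polynomial-time estimator satisfies $\|\tilde B-B\|_2^2\le\eta_Ns\log N/n$ with probability at least $1/2$ for all $B\in\mathcal B_1(G,s)$ and all large $N$.*

Part (a), together with Proposition 1 for $h=N$, identifies $\psi_*(G,s)/n$ as the minimax rate. The objective (5.1) is that of Arroyo-Relión et al. (2019), so part (b) shows that the improvement requires a different estimator. Part (c) shows that, under the hypothesis, the order of our polynomial-time rate is also optimal when $G\le N^{1/2-\delta}$.

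## 6. Discussion

Node sparsity can be used at the minimax rate in polynomial time once there are at least $\sqrt N$ active nodes. This range includes the simulations of Arroyo-Relión et al. (2019), which have $N=300$ and $G\ge25$. Our results are theoretical: the constants are not optimized, and we have not evaluated the algorithm numerically.

We have not determined the best polynomial-time rate just below the threshold, where $G=N^{1/2-o(1)}$ and $G=o(\sqrt N)$. It also remains open whether Proposition 2(c) follows from planted clique hardness at density $1/2$, and whether pruning can preserve the rate at the sample size of Proposition 1(a).

## Appendix: Proofs

Lemma 1 bounds the cost of a sparse support, and Lemma 2 shows that the unit ball of $\Omega$ has bounded Gaussian width. Lemma 3 shows that step 2 of Algorithm 1 turns a Frobenius error bound into a bound in $\Omega$. Lemmas 4 and 5 control the population and empirical losses. We then prove the two propositions.

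The constant $C$ may change from line to line. It is absolute in Lemmas 1 and 2 and depends only on $K$ afterwards.

**Lemma 1.** *If $E$ is the support of a matrix in $\mathcal B(G,s)$, then $\Psi(1_E)\le C_0\,\varphi_h(G,s)$ for an absolute constant $C_0\ge1$.*

*Proof.* We may assume $E\neq\emptyset$. Let $S$ be a set of $G$ nodes containing all endpoints of $E$. We treat the terms of (4.1) in order.

The matrix $W=1_S1_S^T$ shows that $\Gamma(1_E)\le G(G+\sqrt N)$. Take $v^{(u)}=1_E$ for $u=\lceil\log\{G(G+\sqrt N)/s\}\rceil$, which lies between $1$ and $U$. Then
$$
\Psi(1_E)\le su+s\le2s\log\{eG(G+\sqrt N)/s\}.
$$

Next let $k=\min(h,G)$. Give weight $1/\binom{G-2}{k-2}$ to the complete graph on each $k$-subset of $S$. Every edge inside $S$ receives weight one, and the weights sum to $\binom G2/\binom k2$. Each of these graphs has $\psi_*\le\binom k2\log(4e)+k\log(eN)$. Hence
$$
\Psi(1_E)\le\binom G2\Big\{\log(4e)+\frac{2\log(eN)}{k-1}\Big\}\le C\Big(G^2+G\log N+\frac{G^2\log N}h\Big).
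$$

For the third term, we partition $E$ greedily into complete bipartite graphs, as in Feder and Motwani (1995). By Kővári et al. (1954), a graph on $G$ nodes with no copy of $K_{k,k}$ has at most $\frac12(k-1)^{1/k}G^{2-1/k}+\frac12(k-1)G$ edges. For $2\le k\le\log G$ this is less than $2G^{2-1/k}$. When $m\ge1$ edges remain, put
$$
k=\max\Big\{1,\Big\lfloor\min\Big(\frac h2,\frac{\log G}{\log(eG^2/m)}\Big)\Big\rfloor\Big\}.
$$
If $k\ge2$, then $k\le\log G$ and $m\ge eG^{2-1/k}$. So in all cases the remaining graph contains a $K_{k,k}$, which belongs to $\mathcal F_h$. Give it weight one and remove its edges. Its cost per edge is at most
$$
3+\frac{2\log(eN)}k\le3+4\log(eN)\Big\{\frac2h+\frac{\log(eG^2/m)}{\log G}\Big\}.
$$
Number the removed edges $m,m-1,\dots,m-k^2+1$. Replacing $m$ by the number of an edge can only increase the last bound. Summing over all edges and using $\sum_{j\le s}\log(eG^2/j)\le2s\log(eG^2/s)$ gives the third term.

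Finally, if $h\ge G$, then $E\in\mathcal F_h$ and $\Psi(1_E)\le\psi_*(E)\le\psi_*(G,s)$. ∎

**Lemma 2.** *Let $g$ have independent standard Gaussian edge weights. Then $\mathbb E\sup_{\Omega(B)\le1}\langle g,B\rangle\le C$, uniformly in $N$ and $h$.*

*Proof.* We construct a random variable $\xi>0$ with $\mathbb E\xi\le C$ such that
$$
\sum_{ij}v_{ij}g_{ij}^2\le\xi\,\Psi(v)\qquad\text{for all }v\ge0.\tag{A.1}
$$
This suffices. Indeed, $|g_{ij}B_{ij}|\le\frac{\sqrt\xi}2(B_{ij}^2/v_{ij}+v_{ij}g_{ij}^2/\xi)$, so (A.1) gives $\langle g,B\rangle\le\sqrt\xi\,\Omega(B)$.

Let $M^{(u)}$ be the symmetric matrix with zero diagonal and entries $(g_{ij}^2-16u)_+$. Since $\mathbb P(M^{(u)}_{ij}>z)\le e^{-8u-z/2}$ for $z\ge0$,
$$
\mathbb EM^{(u)}_{ij}\le2e^{-8u},\qquad\mathbb E(M^{(u)}_{ij})^4\le384e^{-8u}.
$$
The inequality of Latała (2005) implies that an $N\times N$ matrix $Z$ with independent centered entries has $\mathbb E\|Z\|_{\rm op}\le C\sqrt N\max_{i,j}(\mathbb EZ_{ij}^4)^{1/4}$. Applying it to each triangle gives $\mathbb E\|M^{(u)}-\mathbb EM^{(u)}\|_{\rm op}\le C\sqrt Ne^{-2u}$. Therefore
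$$
\xi_1=N^{-1/2}\sum_{u=1}^Ue^u\|M^{(u)}-\mathbb EM^{(u)}\|_{\rm op}
$$
has $\mathbb E\xi_1\le C$. If $W$ attains $\Gamma(v)$, it is positive semidefinite and has non-negative entries. Thus
$$
\begin{aligned}
\sum_{ij}v_{ij}g_{ij}^2&\le16u\|v\|_1+\tfrac12\mathrm{Tr}(WM^{(u)})\\
&\le16u\|v\|_1+e^{-8u}\mathbf 1^TW\mathbf 1+\xi_1e^{-u}\sqrt N\,\mathrm{Tr}(W)\\
&\le(16+\xi_1)\{u\|v\|_1+e^{-u}\Gamma(v)\}.
\end{aligned}\tag{A.2}
$$

Now let $\xi_2=\max_F\|1_F\circ g\|_2^2/\psi_*(F)$, over all non-empty edge sets. We have $\mathbb Ee^{g_{ij}^2/4}=\sqrt2$ and $|F|\le\psi_*(F)$. So the ratio for a given $F$ exceeds $z$ with probability at most $e^{-(z/4-1)\psi_*(F)}$.

There are at most $(eN/k)^k(ek^2/m)^m=e^{\psi_*(k,m)}$ sets with $k$ endpoints and $m$ edges. There are at most $N^3$ pairs $(k,m)$, and $\psi_*(k,m)\ge\log(eN)$. For $z\ge20$ it follows that
$$
\mathbb P(\xi_2>z)\le N^3(eN)^{-(z/4-2)}\le e^{-(z/4-2)}.
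$$
Hence $\mathbb E\xi_2\le C$. Applying (A.2) and the definition of $\xi_2$ to the terms of (2.1) proves (A.1) with $\xi=16+\xi_1+\xi_2$. ∎

**Lemma 3.** *Let $\bar B$ have support $E$, with $\Psi(1_E)\le\psi$. For any input $B$, the result of step 2 of Algorithm 1 satisfies*
$$
\Omega(w\circ B-\bar B)\le\frac3\mu\Big(\|B-\bar B\|_2^2+\mu^2\psi+\frac1n\Big).
$$

*Proof.* Denote the expression in parentheses by $Q^2$. Comparing $w$ with the feasible point $1_E$ gives
$$
\sum_{ij}(1-w_{ij})B_{ij}^2+\mu^2\Psi(w)\le Q^2.
$$
Hence $\sqrt{\Psi(w)}\le Q/\mu$, and
$$
\|(1-w)\circ\bar B\|_2\le\|(1-w)\circ B\|_2+\|B-\bar B\|_2\le2Q.
$$
Write $w\circ B-\bar B=w\circ(B-\bar B)-1_E\circ(1-w)\circ\bar B$ and apply (2.3) to both terms. The norm is at most $Q^2/\mu+2Q\sqrt\psi\le3Q^2/\mu$. ∎

From now on $\Delta=(\Delta_b,\Delta_B)$ denotes a parameter increment. Assumption 1 gives $\|\Delta_B\|_2\le K\|\Delta\|_P$.

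**Lemma 4.** *There is $\kappa=\kappa(K)\in(0,1/8]$ such that, for all $\Delta$ and all $\theta$ with $\|\theta\|_P\le K+2$,*
$$
2\kappa\|\Delta\|_P^2\le\Delta^T\nabla^2L(\theta)\Delta\le\tfrac14\|\Delta\|_P^2.
$$
*Consequently, if $\|\theta-\theta^\star\|_P\le2$, then $\kappa\|\theta-\theta^\star\|_P^2\le L(\theta)-L(\theta^\star)\le\frac18\|\theta-\theta^\star\|_P^2$.*

*Proof.* The quadratic form equals $\mathbb E\{\sigma'(\langle X,\theta\rangle)\langle X,\Delta\rangle^2\}$, and $\sigma'\le1/4$. By the Cauchy–Schwarz and Chebyshev inequalities, for any $M>0$ it is at least
$$
\sigma'(M)\Big[\|\Delta\|_P^2-\big\{\mathbb E\langle X,\Delta\rangle^4\;\mathbb P(|\langle X,\theta\rangle|>M)\big\}^{1/2}\Big]\ge\sigma'(M)(1-C/M)\|\Delta\|_P^2.
$$
Take $M=2C$. The last claim follows from Taylor's formula and $\nabla L(\theta^\star)=0$. ∎

Define the convex function $J$ and its sublevel sets by
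$$
J(\Delta)=\frac\kappa2\|\Delta\|_P^2+\lambda\Omega(\Delta_B),\qquad\mathcal T_z=\{\Delta:J(\Delta)\le z\}.
$$

**Lemma 5.** *There is $C_1=C_1(K)\ge1$ such that, for fixed $\bar\theta$ and $z,x>0$, with probability at least $1-2e^{-x}$,*
$$
\sup_{\Delta\in\mathcal T_z}\big|(\ell-L)(\bar\theta+\Delta)-(\ell-L)(\bar\theta)\big|\le C_1\Big\{\frac z{\lambda\sqrt n}+\sqrt{\frac{z(r+1+x)}n}\Big\}.
$$

*Proof.* We use Talagrand's comparison theorem (Vershynin, 2018, Sections 8.5–8.6). Let $\mathcal T$ be a bounded subset of a Euclidean space, with Gaussian width $\mathrm w(\mathcal T)$. If $\|Z_\Delta-Z_{\Delta'}\|_{\psi_2}\le M\|\Delta-\Delta'\|$ on $\mathcal T$, then with probability at least $1-2e^{-x}$,
$$
\sup_{\Delta,\Delta'\in\mathcal T}|Z_\Delta-Z_{\Delta'}|\le CM\{\mathrm w(\mathcal T)+\sqrt x\,\mathrm{diam}(\mathcal T)\}.
$$
The logistic loss is 1-Lipschitz in the linear predictor. By Assumption 1 and independence, our process satisfies the increment condition for the norm $\|\cdot\|_P$ with $M=C/\sqrt n$. It vanishes at $0$, and $\mathrm{diam}(\mathcal T_z)\le2\sqrt{2z/\kappa}$.

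To bound the width, write $\mathrm{Cov}(A)=\Sigma_1+\Sigma_2$, where $\Sigma_1\succeq0$ has rank at most $r$ and $0\preceq\Sigma_2\preceq K^2I$. With independent standard Gaussian $g_0,g',g$, the canonical Gaussian process for $\|\cdot\|_P$ is
$$
g_0\,\mathbb E\langle X,\Delta\rangle+\langle g',\Sigma_1^{1/2}\Delta_B\rangle+\langle g,\Sigma_2^{1/2}\Delta_B\rangle.
$$
The first two terms involve at most $r+1$ Gaussian coordinates, so the expected supremum of their sum over $\mathcal T_z$ is at most $\sqrt{2z(r+1)/\kappa}$. By the Sudakov–Fernique inequality and Lemma 2, the expected supremum of the third is at most $K\,\mathbb E\sup_{\mathcal T_z}\langle g,\Delta_B\rangle\le Cz/\lambda$. ∎

### Proof of Proposition 1

**Part (a).** Each fitting step is analyzed by localization, as is standard for convex Lipschitz losses (see Alquier et al., 2019). Lemma 3 then shows that the error bound halves in each round.

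Let $\psi=C_0\varphi_h(G,s)$ and $a=\|\bar\theta-\theta^\star\|_P$. In this part we write $\varepsilon^2=a^2+(\psi+r+x)/n$, which changes only the constants. Set
$$
c_1=8C_1,\qquad c_2=192K^2c_1/\kappa,\qquad C_2=96c_1c_2,\qquad z_j=2^jC_2\varepsilon^2.
$$
For $c$ small enough, $a\le1$ and $z_0\le\kappa/2$. Let $j_*$ be the largest $j$ with $z_j\le\kappa/2$. Then $z_{j_*}>\kappa/4$. Also $j_*+1\le\log_2n$, because $z_0\ge1/n$ and $\kappa\le1/8$.

Apply Lemma 5 with $(z_j,x+j)$ for $0\le j\le j_*$. The failure probabilities sum to at most $4e^{-x}$. Since $(r+1+x+j)/n\le2^{j+1}\varepsilon^2$, on the remaining event we have, for all these $j$,
$$
\sup_{\Delta\in\mathcal T_{z_j}}\big|(\ell-L)(\bar\theta+\Delta)-(\ell-L)(\bar\theta)\big|\le\frac{z_j}8+C_1z_j\sqrt{\frac2{C_2}}\le\frac{z_j}2.\tag{A.3}
$$
The rest of the argument is deterministic. For $\|\Delta\|_P\le1$, Lemma 4 gives
$$
L(\bar\theta+\Delta)-L(\bar\theta)\ge\kappa\Big(\frac12\|\Delta\|_P^2-a^2\Big)-\frac{a^2}8\ge\frac\kappa2\|\Delta\|_P^2-a^2.\tag{A.4}
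$$

*The fitting step.* We claim that for $0\le j\le j_*$, the solution $\theta$ of step 1 obeys
$$
\lambda\Omega(D-\bar B)\le z_j/8\quad\Longrightarrow\quad J(\theta-\bar\theta)\le z_j.\tag{A.5}
$$
Suppose not. Then some $\Delta$ on the segment from $0$ to $\theta-\bar\theta$ has $J(\Delta)=z_j$, and hence $\|\Delta\|_P\le1$. By convexity, the objective of step 1 at $\bar\theta+\Delta$ exceeds its value at $\bar\theta$ by at most $1/n$. The triangle inequality for $\Omega$ gives
$$
\ell(\bar\theta+\Delta)-\ell(\bar\theta)+\lambda\Omega(\Delta_B)\le2\lambda\Omega(D-\bar B)+\frac1n\le\frac{z_j}4+\frac1n.
$$
By (A.3) and (A.4), the left side is at least $J(\Delta)-a^2-z_j/2=z_j/2-a^2$. Thus $z_j\le4(a^2+1/n)\le4\varepsilon^2$, contradicting $C_2>4$.

*The new center.* If $J(\theta-\bar\theta)\le z_j$, then $\|B-\bar B\|_2^2\le2K^2z_j/\kappa$. By Lemmas 1 and 3, the next center $D'$ satisfies
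$$
\lambda\Omega(D'-\bar B)\le\frac{3c_1}{c_2}\Big(\frac{2K^2z_j}\kappa+c_2^2\varepsilon^2\Big)=\frac{z_j+z_0}{32}\le\frac{z_j}{16}.
$$
So the premise of (A.5) holds in the next round with $\max(j-1,0)$ in place of $j$.

*The first round.* For $D=0$, inequality (2.3) and $\|\bar B\|_2\le K(K+1)$ give
$$
\lambda\Omega(\bar B)\le c_1K(K+1)\varepsilon\le\kappa/32\le z_{j_*}/8,
$$
provided $c$ is small enough. Therefore $J(\theta-\bar\theta)\le z_0$ from round $j_*+1$ onwards. In particular,
$$
\|\hat\theta-\theta^\star\|_P\le C\varepsilon,\qquad\|\hat B-\bar B\|_1\le\Omega(\hat B-\bar B)\le C\sqrt n\,\varepsilon^2.\tag{A.6}
$$
Assumption 1 and Lemma 4 now give (4.2).

**Part (b).** Every term defining $\varphi_h(G,s)$ is non-decreasing in $s$. Evaluating the terms at $s=G/2$ shows that
$$
\varphi_h(G,s)\ge\tfrac14G\log N.\tag{A.7}
$$
Hence $n\ge\log N$ for small $c$. Apply part (a) with $\bar\theta=\theta^\star$ and $x=\log(eN)$. By (A.7), the bounds (A.6) hold with the $\varepsilon$ of part (b), with probability at least $1-C/N$. Condition on such a first sample and put $\Delta=\hat\theta-\theta^\star$. For small $c$ we have $\|\Delta\|_P\le1$. Since $|\Delta_b|\le\|\Delta\|_P+K\|\Delta_B\|_1$, we also have $\|\Delta\|_1\le1+C\sqrt n\,\varepsilon^2$.

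We first show that (3.1) is feasible. Let $H=\mathbb E\hat H=\nabla^2L(\hat\theta)$ and $m_i^\circ=H^{-1}d_i$. By Lemma 4,
$$
2\kappa\|m_i^\circ\|_P^2\le\langle d_i,m_i^\circ\rangle\le K\|m_i^\circ\|_P.
$$
Thus $\langle X,m_i^\circ\rangle$ has sub-Gaussian norm at most $C$. By Assumptions 1 and 3, so does each coordinate of $X$. Each coordinate of $\hat Hm_i^\circ-d_i$ is therefore an average of independent centered variables with sub-exponential norm at most $C$.

Use Bernstein's inequality for the first two constraints and the sub-Gaussian tail bound for the third. A union bound shows that, for $c_3$ large enough, all $m_i^\circ$ satisfy (3.1) with probability at least $1-C/N$. Bernstein's inequality also gives $n^{-1}\sum_k\langle X_k,\Delta\rangle^2\le C\varepsilon^2$ with that probability.

For a node with $\hat B_{(i)}\neq0$, Taylor expansion of $\sigma$ gives
$$
T_i-\langle d_i,\theta^\star\rangle=\frac1n\sum_k\langle X_k,m_i\rangle\{y_k-\sigma(\langle X_k,\theta^\star\rangle)\}+\langle d_i-\hat Hm_i,\Delta\rangle+\frac1n\sum_k\langle X_k,m_i\rangle R_k,
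$$
where $|R_k|\le\langle X_k,\Delta\rangle^2$. Given the networks of the second sample, the first term is a sum of independent centered bounded variables. By Hoeffding's inequality and (3.1), its absolute value is at most $C\sqrt{\log N/n}$ for all $i$, with probability at least $1-C/N$. The second term is bounded by $c_3\sqrt{\log N/n}\,\|\Delta\|_1$, and the third by $C\varepsilon^2\sqrt{\log(nN)}$. For $c_4$ large enough,
$$
|T_i-\langle d_i,\theta^\star\rangle|\le t_0\le t.
$$

An inactive node has either $\hat B_{(i)}=0$ or $\langle d_i,\theta^\star\rangle=0$, so $\hat{\mathcal G}\subseteq\mathcal G$. If $i\notin\hat{\mathcal G}$ and $\hat B_{(i)}\ne0$, then $\langle d_i,\theta^\star\rangle\le2t$, and so $\|\hat B_{(i)}\|_2=\langle d_i,\hat\theta\rangle\le2t+\|(\Delta_B)_{(i)}\|_2$. Every $i\notin\hat{\mathcal G}$ therefore satisfies
$$
\|B^\star_{(i)}\|_2\le2t+2\|(\Delta_B)_{(i)}\|_2\le 2t+C\varepsilon.
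$$
This proves the other inclusion in (4.3). It also gives
$$
\|\check B-B^\star\|_2^2\le\|\Delta_B\|_2^2+\sum_{i\in\mathcal G\setminus\hat{\mathcal G}}\|B^\star_{(i)}\|_2^2\le17\|\Delta_B\|_2^2+8Gt^2.
$$
Finally, $Gt_0^2\le C\{G\log N/n+G\varepsilon^4\log(nN)\}$. By (A.7), this is at most $C\varepsilon^2$ under the stated condition on $n$. ∎

### Proof of Proposition 2

**Part (a).** The statistic $2n^{-1}\sum_kY_kA^{(k)}\sim\mathcal N(B,4I/n)$ is sufficient. Given a set of $p$ edges and an integer $1\le l\le p$, form $l$ disjoint blocks of $m=\lfloor p/l\rfloor$ edges. Independently in each block, give one uniformly chosen edge the value $\pm a$ with a uniform sign. Here $a^2=c'\log(2m)/n$, for a small absolute constant $c'$.

Each block has $2m$ alternatives. Their mutual distances are at least $a\sqrt2$, and their Kullback–Leibler divergences are at most $c'\log(2m)/2$. By Fano's inequality, or the two-point bound when $m=1$, the Bayes risk in a block is at least $c''a^2$. The blocks are independent, so the total Bayes risk is at least $c''la^2$.

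Projecting an estimator on the ball of radius $a\sqrt l$, which carries the prior, does not increase the loss and bounds it by $4la^2$. The loss of any estimator is therefore at least $c''la^2/2$ with probability at least $c''/8$.

Apply this twice. First use all $p=\binom G2$ edges on $G$ fixed nodes, with $l=s$. Then use the $p=N-1$ edges at one node, with $l=\lfloor G/2\rfloor$. The two values of $l\log(2m)$ are within absolute constants of $s\log(eG^2/s)$ and $G\log(eN/G)$. Both priors are supported on $\mathcal B_1(G,s)$, since $n\ge\psi_*(G,s)$ and $c'$ is small. The larger of the two bounds proves the claim.

**Part (b).** Let $E$ be the complete graph on $G$ fixed nodes. Put $a=10^{-3}\sqrt{\delta\log N/n}$ and $B=a1_E$, so that $\|B\|_2\le aG\le1$. Let $\mathbf A$ be the design matrix with rows $A^{(k)}$, let $\bar y$ be the mean of the $y_k$, and let $\nu=\bar y(1-\bar y)$. Given the labels,
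$$
\mathbf A^T(y-\bar y\mathbf 1)/n=\nu B+V^0,\qquad V^0\sim\mathcal N(0,\nu I/n).
$$
With probability tending to one, $\nu\ge1/5$ and the following hold.

- $\|\mathbf A\|_{\rm op}\le3\sqrt n$, by the standard bound for Gaussian matrices and $n\ge N^2$.
- $\|1_E\circ V^0\|_2\le\|B\|_2$, by Markov's inequality and $na^2\to\infty$.
- At least $N^{2-\delta}$ edges have $|V^0_{ij}|\ge\sqrt{\nu\delta\log N/n}\ge440a$. Indeed, their number is binomial with mean $N^{2-\delta/2-o(1)}$.

On this event, suppose a minimizer of (5.1) has $\|\tilde B-B\|_2\le\|B\|_2/4$. Let $V=-\nabla_B\ell(\tilde b,\tilde B)$. Optimality in the intercept says that the fitted probabilities have mean $\bar y$. Since $\sigma$ is $\frac14$-Lipschitz, their vector lies within $\|\mathbf A\tilde B\|_2/4$ of $\bar y\mathbf 1$. Hence
$$
\|V-V^0\|_2\le\tfrac14\|B\|_2+\tfrac94\|\tilde B\|_2\le4\|B\|_2,\qquad\|1_E\circ V\|_2\le5\|B\|_2.
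$$
Optimality in the coefficients gives
$$
V_{ij}=\gamma\tilde B_{ij}+\lambda_2z_{ij}+\lambda_1(\omega_{ij}+\omega_{ji}),\tag{A.8}
$$
where $z$ is a subgradient of $\|\cdot\|_1$ at $\tilde B$, and $(\omega_{ij})_j$ is a subgradient of $\|\cdot\|_2$ at $\tilde B_{(i)}$.

The average over $E$ of $\|\tilde B_{(i)}\|_2^2+\|\tilde B_{(j)}\|_2^2$ is at most $4\|\tilde B\|_2^2/G\le4Ga^2$. By Markov's inequality, each of the conditions
$$
\tilde B_{ij}\ge a/2,\qquad|V_{ij}|\le10a,\qquad\|\tilde B_{(i)}\|_2^2+\|\tilde B_{(j)}\|_2^2\le16Ga^2
$$
fails on at most a quarter of $E$. At an edge satisfying all three, the terms of (A.8) are non-negative, $z_{ij}=1$ and $\omega_{ij}\ge1/(8\sqrt G)$. Thus $\gamma\le20$, $\lambda_2\le10a$ and $\lambda_1\le80a\sqrt G$.

Now use (A.8) on all edges, with $\sum_{ij}(\omega_{ij}+\omega_{ji})^2\le2N$. We obtain
$$
\|V^0-\lambda_2z\|_2\le4\|B\|_2+\gamma\|\tilde B\|_2+\lambda_1\sqrt{2N}\le143a\sqrt{GN}\le143aN^{1-\delta/2}.
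$$
But at least $N^{2-\delta}$ coordinates of $V^0-\lambda_2z$ have absolute value at least $430a$, a contradiction. So every minimizer has $\|\tilde B-B\|_2^2>\binom G2a^2/16$.

**Part (c).** We convert a graph into Gaussian data, following the method of Ma and Wu (2015a) and Brennan et al. (2018). Suppose such an estimator exists. Let $m$ be the largest integer with $\binom m2\le s$. Then $m\le G$, $m\le2\sqrt s$, $\binom m2\ge s/3$ and $m\to\infty$. Choose $\alpha\to0$ so slowly that $\eta_N/\alpha^2\to0$, $\alpha m\to\infty$ and $\alpha\log N\to\infty$. Put $q=N^{-\alpha}$ and $a=\alpha\sqrt{\log N}/4$.

Let $Q_1$ be $\mathcal N(a,1)$ conditioned to be at most $a+2\sqrt{\log N}$. It is within $N^{-2}$ of $\mathcal N(a,1)$ in total variation. Its density with respect to $\mathcal N(0,1)$ is at most $2N^{\alpha^2/32+\alpha/2}$, which is at most $1/q$ for large $N$. Hence
$$
Q_0=\{\mathcal N(0,1)-qQ_1\}/(1-q)
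$$
is a probability law. Both laws can be drawn by rejection sampling with acceptance probability at least $1/2$. Stopping each draw after $N$ trials changes the joint law below by $o(1)$.

Given a graph, draw $Z_{ij}$ independently from $Q_1$ on its edges and from $Q_0$ elsewhere. Suppose a clique with node set $S$ and edge set $E$ was planted. Given $S$, the law of $Z$ is within $\binom m2N^{-2}+o(1)=o(1)$ of $\mathcal N(a1_E,I)$.

Draw independent uniform labels $Y_k$ and standard Gaussian networks $g_k$, with average $\bar g$, and set
$$
A^{(k)}=Y_k(Z/\sqrt n+g_k-\bar g).
$$
If $Z\sim\mathcal N(a1_E,I)$, this is exactly an independent sample from $P_B$ with $B=2a1_E/\sqrt n$. Moreover,
$$
\frac{\alpha^2s\log N}{12n}\le\|B\|_2^2\le1,
$$
so $B\in\mathcal B_1(G,s)$. With probability at least $1/2-o(1)$, the estimator therefore satisfies $\|\tilde B-B\|_2^2=o(\|B\|_2^2)$.

Let $\tilde S$ index the $m$ rows of $\tilde B$ with the largest norms. The rows of $B$ have norm $\rho=\sqrt{2/m}\,\|B\|_2$ on $S$ and vanish elsewhere. At most $8\|\tilde B-B\|_2^2/\rho^2=o(m)$ rows have error at least $\rho/2$. Pair the nodes of $S\setminus\tilde S$ with those of $\tilde S\setminus S$. Each pair contains such a row, so $|S\cap\tilde S|=(1-o(1))m$.

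Declare a planted clique if $\tilde S$ spans at least $\frac12\binom m2$ edges of the input graph. This test runs in polynomial time and has power at least $1/2-o(1)$. Without a planted clique, the probability that any $m$ nodes span that many edges is at most
$$
N^m\,2^{\binom m2}q^{\binom m2/2}=\exp\Big\{m\log N-\binom m2\Big(\frac\alpha2\log N-\log2\Big)\Big\}\to0.
$$
This contradicts Hypothesis PC. ∎
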